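# Agreement Before Optimality: An Elementary Proof of the Consensus Equilibrium Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consensus Equilibrium (CE), introduced by Buzzard, Chan, Sreehari and Bouman, defines a reconstructed image by a balance among several maps. Their main theorem says that, for proximal maps of convex functions, the equilibria are exactly the minimizers of the weighted sum of those functions. The standard proofs rest on a Lagrange multiplier theorem or on the subdifferential sum rule.

We give a short proof of the full theorem from the definitions. Each proximal map is the gradient of an explicit potential. When the total potential is minimized with the mean input held fixed, all the maps return the same output. If the mean input minimizes the cost, this output must equal it. The only existence theorem used is that of Weierstrass.

## 1. Introduction

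Many methods of image reconstruction, including maximum a posteriori (MAP) estimation, minimize a cost

$$f(x)=\sum_{i=1}^N \mu_i f_i(x)$$

whose terms describe measurements or prior knowledge. Splitting algorithms use each term only through its proximal map. Buzzard, Chan, Sreehari and Bouman [4] stated the reconstruction problem directly as a system of equations in these maps, so that a denoiser or a neural network can replace any of them. Their Theorem 1, the result whose proof their abstract announces, shows that for proximal maps the system is equivalent to minimizing $f$.

One direction is easy. The other starts from a minimizer and must produce $N$ forces that balance there, although the $f_i$ may be nonsmooth and may take the value $+\infty$.

**Question:** Can these forces be found directly from the proximal maps, without first developing separation, duality or subdifferential calculus?

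The proof in [4] takes the forces from the convex Karush–Kuhn–Tucker theorem [15, Section 28]. One can shorten it by quoting the Moreau–Rockafellar sum rule [15, Theorem 23.8] instead. In both cases the quoted theorem contains the difficulty. Section 3.2 compares our argument with these proofs once the quoted theorem is included.

Our ingredients have a long history. The potential of a proximal map and its differentiability are due to Moreau [13]. The function we minimize is, up to sign and a constant, a dual objective for computing the proximal map of $f$. Such duals underlie the work of Han [9, 10] and of Gaffke and Mathar [7] on Dykstra-type algorithms; see [14] for an account. It is standard that an interior point makes a dual objective coercive. Our comparison step is one iteration of the parallel Dykstra-like method in [6].

The idea of studying a sum through its resolvent goes back to Minty's theorem [11]. The closest statement we know is due to Adly, Bourdin and Caubet [1, Proposition 2.5]. For two functions, they show that the sum rule is equivalent to the solvability of a system much like (5) below, and they then adopt the sum rule as a hypothesis.

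In this paper we solve (5) directly, by one smooth minimization, and deduce the CE theorem by a substitution. The contribution is this arrangement of classical ideas into a self-contained proof, which we have not seen elsewhere.

## 2. Consensus Equilibrium and Optimization

This section states the theorem and explains the idea of the proof.

### 2.1. The Theorem for Proximal Maps

Fix $\sigma>0$ and weights $\mu_1,\dots,\mu_N>0$ with sum $1$. For $\mathbf u=(u_1,\dots,u_N)\in(\mathbb R^n)^N$, write $\bar{\mathbf u}=\sum_i\mu_iu_i$. Given maps $F_i:\mathbb R^n\to\mathbb R^n$, the CE equations are

$$F_i(x+u_i)=x\quad(i=1,\dots,N),\qquad \bar{\mathbf u}=0. \tag{1}$$

We call $x$ a *consensus point* if (1) holds for some $\mathbf u$. The proximal map of a proper, lower-semicontinuous, convex function $f_i:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is

$$F_i(v)=\operatorname*{argmin}_y\Big\{f_i(y)+\frac{\|y-v\|^2}{2\sigma^2}\Big\}. \tag{2}$$

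The associated consensus optimization problem is

$$\text{minimize }\sum_i\mu_if_i(x_i)\quad\text{subject to }x_1=\dots=x_N=x. \tag{3}$$

As in [4], solutions of (1) and (3) are compared through their common variable $x$.

**Theorem 1** ([4, Theorem 1]). *Let $f_1,\dots,f_N$ be proper, lower-semicontinuous and convex, with proximal maps (2). Suppose that $f=\sum_i\mu_if_i$ is finite on a nonempty open set. Then $x$ is a consensus point if and only if it solves (3), that is, if and only if it minimizes $f$.*

Appendix A gives the complete proof.

### 2.2. Agreement Before Optimality

Take $\sigma=1$. Then $F_i$ is the gradient of Moreau's potential

$$\varphi_i(v)=\max_y\big\{\langle v,y\rangle-\tfrac12\|y\|^2-f_i(y)\big\}. \tag{4}$$

Equations (1) make two demands: the outputs of the maps must agree, and their common value must be the mean of the inputs. We drop the second demand. For a prescribed mean input $z$, we look for $(x,\mathbf u)$ solving the *agreement equations*

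$$F_i(z+u_i)=x\quad(i=1,\dots,N),\qquad \bar{\mathbf u}=0. \tag{5}$$

These equations say that $N$ gradients are equal, which is the stationarity condition for $\sum_i\mu_i\varphi_i(z+u_i)$ on the subspace $\bar{\mathbf u}=0$. The open set in Theorem 1 makes this function coercive there. Hence (5) is solvable for every $z$.

Any solution satisfies $f(z)\ge f(x)+\|z-x\|^2$. So when $z$ minimizes $f$, the second demand holds automatically.

## 3. Solving the Agreement Equations

Here we record what else the argument gives and compare it with other proofs. The proof of Theorem 1 does not use this section.

### 3.1. Beyond Open Domains and Proximal Maps

Write $\operatorname{dom}f_i$ for the set where $f_i$ is finite. A small change in the proof covers the usual relative interior condition, and hence constraints of lower dimension.

**Theorem 2.** *Theorem 1 remains true if the open set hypothesis is weakened to the requirement that the relative interiors of the sets $\operatorname{dom}f_i$ have a common point. Under this requirement, (5) is solvable for every $z$, and every solution has $x=F(z)$, where $F$ is the proximal map of $f$.*

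This statement also follows from the classical sum rule. We prove it directly in Appendix A. It implies that a group of proximal maps can be merged even when the remaining maps have no cost function.

**Corollary 3.** *Assume the hypotheses of Theorem 2. Let $H_1,\dots,H_M:\mathbb R^n\to\mathbb R^n$ be arbitrary maps, and let $\alpha,\nu_1,\dots,\nu_M>0$ have sum $1$. Then the family $(F_1,\dots,F_N,H_1,\dots,H_M)$ with weights $(\alpha\mu_i,\nu_j)$ has the same consensus points as $(F,H_1,\dots,H_M)$ with weights $(\alpha,\nu_j)$.*

For differentiable $f_i$ and one denoiser, a version of this is proved in [16, Theorem C.1], where the nonsmooth extension is noted in a remark.

*Proof.* Apply Theorem 2 with $z=x+w$ and put $w_i=w+u_i$. It shows that $F(x+w)=x$ exactly when there are $w_i$ with $\sum_i\mu_iw_i=w$ and $F_i(x+w_i)=x$ for all $i$. In both families these forces contribute $\alpha w$ to the weighted mean, and the equations for the $H_j$ are the same. ∎

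### 3.2. Other Proofs

The shortest derivation of Theorem 1 by citation combines three facts: $x$ minimizes $f$ exactly when $0\in\partial f(x)$; the resolvent identity $F_i=(I+\sigma^2\partial f_i)^{-1}$ [2]; and the sum rule $\partial f=\sum_i\mu_i\partial f_i$. Given the first two, Theorem 1 is precisely the sum rule for the subgradient $0$. The usual ways to supply this missing step are as follows.

- **Separation.** Prove a separation theorem for convex sets that may touch, apply it to sets built from epigraphs, rule out a vertical hyperplane, and pass from two functions to $N$. See [5, Theorem 4.14], and [12] for a development through relative interiors and normal cones.
- **The value function.** Perturb the constraints, show that the optimal value is convex and never $-\infty$, and prove by a Hahn–Banach type argument that it has a subgradient [3, Chapter 3].
- **Penalties.** Solve a sequence of penalized problems, show that their solutions converge, bound the approximate multipliers, and extract a limit. See [8] for the smooth case.

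Each route also needs inequality (7) below, which is the substance of the resolvent identity. Our proof replaces the rest with the estimate (8), one minimization on a linear subspace, and the substitution $y=z$. It has no separation or extension theorem, no induction and no sequence of approximate problems. It also identifies the forces as the minimizers of an explicit differentiable function.

## 4. A Toy Model

The hypothesis on the domains serves only to make the potential attain its minimum. A standard example, used also in [1, Example 2.7], shows what fails without it.

Take $n=1$, $\sigma=1$ and $\mu_1=\mu_2=\frac12$. Let $f_1(y)=0$ for $y\le0$ and $f_2(y)=-\sqrt y$ for $y\ge0$, with both equal to $+\infty$ elsewhere. Then $0$ minimizes $f$. However, $F_1\le0<F_2$ everywhere, so the maps never agree.

For $z=0$ and $\mathbf u=(t,-t)$, the total potential is $\frac12\varphi_1(t)+\frac12\varphi_2(-t)$. It is positive for all $t$ and at most $1/(8t)$ for $t>0$. Its infimum is therefore approached only as the forces become infinite.

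## 5. Conclusion

The equivalence between consensus equilibrium and convex minimization follows from two elementary facts. Proximal maps can be made to agree at any prescribed mean input, by minimizing their total potential. Their common output has lower cost than that mean input unless the two coincide. At a minimizer of the cost, agreement is therefore equilibrium.

## Appendix A. Proofs

**Proof of Theorem 1.** Replacing each $f_i$ by $\sigma^2f_i$, we may take $\sigma=1$. Moving the origin, which leaves $\mathbf u$ unchanged, we may assume that $f$, and hence each $f_i$, is finite near $0$.

*Step 1: one proximal map.* Fix $i$ and $v$, and let $\psi(y)$ be the expression in braces in (4). By (2), it is maximized at $p=F_i(v)$, and $f_i(p)$ is finite. Expanding the square gives

$$\psi(p)-\psi(y)=\big[f_i(y)-f_i(p)-\langle v-p,\,y-p\rangle\big]+\tfrac12\|y-p\|^2. \tag{6}$$

Let $B$ denote the bracket. Using $p+t(y-p)$ in place of $y$, with $0<t<1$, convexity gives $0\le tB+\frac12t^2\|y-p\|^2$. Dividing by $t$ and letting $t\to0$ gives $B\ge0$, that is,

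$$f_i(y)\ge f_i(p)+\langle v-p,\,y-p\rangle\quad\text{for all }y. \tag{7}$$

Now (6) yields $\psi(y)\le\varphi_i(v)-\frac12\|y-p\|^2$, with equality at $y=p$. Add $\langle h,y-p\rangle$ to both sides and maximize over $y$ to obtain

$$0\le\varphi_i(v+h)-\varphi_i(v)-\langle h,p\rangle\le\tfrac12\|h\|^2\quad\text{for all }h. \tag{8}$$

In particular, $\varphi_i$ is continuous.

*Step 2: the equations (5) are solvable for every $z$.* Choose $r>0$ so that all $f_i$ are finite at the $2n$ points $\pm re_j$, where $e_j$ are the coordinate vectors. Testing (4) at these points gives $\varphi_i(v)\ge r\|v\|_\infty-C$ for a constant $C$. Thus the continuous function

$$\Phi(\mathbf u)=\sum_i\mu_i\varphi_i(z+u_i)$$

tends to $+\infty$ as $\|\mathbf u\|\to\infty$, and so has a minimizer $\mathbf u$ on the subspace $\bar{\mathbf u}=0$.

Put $p_i=F_i(z+u_i)$, $x=\sum_i\mu_ip_i$ and $h_i=x-p_i$. Since $\bar{\mathbf h}=0$, minimality and (8) give

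$$0\le\Phi(\mathbf u+\mathbf h)-\Phi(\mathbf u)\le\sum_i\mu_i\Big(\langle h_i,\,x-h_i\rangle+\tfrac12\|h_i\|^2\Big)=-\tfrac12\sum_i\mu_i\|h_i\|^2.$$

Hence every $p_i$ equals $x$, which is (5).

*Step 3: both implications.* For any solution of (5), apply (7) with $v=z+u_i$ and $p=x$, and average with the weights $\mu_i$. Since $\bar{\mathbf u}=0$,

$$f(y)\ge f(x)+\langle z-x,\,y-x\rangle\quad\text{for all }y, \tag{9}$$

and $f(x)$ is finite.

If $x$ is a consensus point, then (5) holds with $z=x$, and (9) says that $x$ minimizes $f$.

Conversely, let $z$ minimize $f$, and take $(x,\mathbf u)$ from Step 2. Setting $y=z$ in (9) gives $\|z-x\|^2\le f(z)-f(x)\le0$. So $x=z$, and (5) says that $z$ is a consensus point. ∎

*Remark.* Theorem 1 presupposes that (2) has a unique minimizer. This too needs no separation. Take $b$ with $f_i(b)$ finite. By lower semicontinuity, $f_i\ge f_i(b)-m$ on the unit sphere about $b$, for some $m$. By convexity, $f_i(y)\ge f_i(b)-m\|y-b\|$ whenever $\|y-b\|\ge1$. The objective in (2) is therefore coercive. It is also lower-semicontinuous and strictly convex on its domain, so it has exactly one minimizer.

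**Proof of Theorem 2.** Take $\sigma=1$ and move the common relative interior point to $0$. In the preceding proof, only the existence of a minimizer of $\Phi$ needs a new argument.

Let $P_i$ be the orthogonal projection onto the linear span $L_i$ of $\operatorname{dom}f_i$. By (4), $\varphi_i=\varphi_i\circ P_i$. Since $f_i$ is finite near $0$ in $L_i$, the test in Step 2, with an orthonormal basis of $L_i$, shows that $\varphi_i$ is coercive on $L_i$. Hence $\sum_i\mu_i\varphi_i(w_i)$ attains its minimum on

$$\big\{\big(P_1(z+u_1),\dots,P_N(z+u_N)\big):\bar{\mathbf u}=0\big\},$$

which is an affine, and therefore closed, subset of $L_1\times\dots\times L_N$. Any corresponding $\mathbf u$ minimizes $\Phi$ on $\bar{\mathbf u}=0$. The rest of Steps 2 and 3 is unchanged.

Finally, adding $\frac12\|y-z\|^2$ to (9) gives

$$f(y)+\tfrac12\|y-z\|^2\ge f(x)+\tfrac12\|x-z\|^2+\tfrac12\|y-x\|^2\quad\text{for all }y,$$

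so $x=F(z)$. ∎
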